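# A Sharp Dimension-Free Bound on the Oscillation of the Eigenvalue Gaps of a Bordered Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvalue methods for the trust-region subproblem follow the smallest eigenvalues of a bordered matrix as its corner entry varies. Difficulties arise when two of these eigenvalues come close, and we determine how often this can happen. We assume that the matrix is unreduced, that is, that no eigenvector has first component zero. We prove that the gap between the $j$th and the $(j+1)$st eigenvalue takes any given value at most $4j-1$ times, regardless of the order of the matrix. This bound is attained in every order greater than $2j$. Consequently, the gap can fall below a given threshold and recover at most $2j-1$ times. For the first gap we also prove that there is at most one local minimum. The results hold for every Hermitian family $H+tvv^*$ with cyclic vector $v$, and no such bound exists for perturbations of rank two.

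**AMS classification:** Primary 15A18; Secondary 65F15, 41A55

**Key words and phrases:** Bordered matrix, trust region, hard case, avoided crossing, total positivity, Gaussian quadrature.

## 1 Introduction

Several large-scale methods for the trust-region subproblem

$$\min\ \tfrac12x^TAx+g^Tx\quad\text{subject to}\quad\|x\|_2\le\Delta,$$

with $A=A^T\in\mathbb R^{n\times n}$, work with the eigenvalues $\lambda_1(\alpha)\le\dots\le\lambda_{n+1}(\alpha)$ of the bordered matrix

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

Sorensen [13] and Rendl and Wolkowicz [10] adjust $\alpha$ until an eigenvector for $\lambda_1(\alpha)$, divided by its first component, yields a solution. Rojas, Santos and Sorensen [11] bring in a second eigenpair to treat the *potential hard case*, in which $g$ is orthogonal to the lowest eigenspace of $A$. Their analysis rests on an exact crossing. When $g$ is orthogonal to the eigenspace of an eigenvalue $\delta_j$ of $A$, there is exactly one parameter $\tilde\alpha_j$ at which a moving eigenvalue of $B_\alpha$ meets $\delta_j$ [11, Lemma 3.2]. At $\tilde\alpha_1$, the eigenvector that can be normalized passes from the smallest eigenvalue to a higher one.

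For generic data there are no exact crossings, and the gaps

$$\gamma_j(\alpha)=\lambda_{j+1}(\alpha)-\lambda_j(\alpha),\qquad 1\le j\le n,$$

are positive. It is natural to ask what remains of the uniqueness of $\tilde\alpha_j$. *How many times can two consecutive eigenvalues of $B_\alpha$ approach each other and separate again?*

The secular equation (cf. [6]) shows that $\gamma_j$ takes each value at most $2n$ times, which says little when $n$ is large. The gaps are also related to the smallest singular value of $[g,\ A-zI]$, whose minimum over $z$ is the distance to uncontrollability [4]. Burke, Lewis and Overton [2] bound the number of components of the sublevel sets of this function for general matrices, and their bound also grows with the dimension. The same question arises in adiabatic optimization with a rank-one initial Hamiltonian. There, Braida et al. [1] locate the avoided crossing of the two lowest levels under a smallness condition on the overlap with the ground space, and they bound the gap from below on both sides of it. These estimates do not count local minima or level crossings. We know of no earlier count that is independent of $n$.

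In this work we give the exact answer for unreduced matrices. With $k=\min\{j,n+1-j\}$, the largest possible number of solutions of $\gamma_j(\alpha)=\tau$ is

$$\min\{4k-1,\ 2n\},$$

and the largest possible number of bounded components of $\{\alpha:\gamma_j(\alpha)<\tau\}$ is $2k-1$. Thus the count is governed by the distance from the gap to the end of the spectrum. For the first gap we show in addition that there is at most one local minimum, with no smallness condition on $g$.

The proof of the general bound turns the equation $\gamma_j=\tau$ into a moment problem whose kernel is totally positive. We deduce positivity from the Izergin–Korepin formula [7, 9], an idea that Simon [12] used for a related kernel. We then apply the classical separation and monotonicity arguments of Chebyshev, Markov and Stieltjes (cf. [8]). The new steps are a comparison with a system of equally spaced eigenvalues, and a reflection argument that locates the nodes of its Gaussian rules. Rational functions with equal values at the ends of prescribed intervals were studied by Eremenko, Gabrielov, Shapiro and Vainshtein [5] for disjoint intervals. In our problem the intervals all overlap.

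The paper is arranged as follows. Section 2 collects the basic facts. Section 3 treats the first gap and its relation to the hard case. We set up the moment problem in Section 4 and prove the general bound and its sharpness in Section 5. Section 6 contains two examples, and Section 7 contains conclusions.

## 2 Structure of the Problem

Throughout, $B_\alpha$ is *unreduced*: the eigenvalues $\delta_1<\dots<\delta_n$ of $A$ are simple, and the coefficients $\beta_i$ of $g$ in an orthonormal eigenbasis are nonzero. For other data with $g\neq0$, one can split off the eigenvectors with first component zero, and our results apply to the remaining eigenvalues. A Hermitian family $H+tvv^*$ with cyclic vector $v$ is unitarily similar to an unreduced $B_\alpha$, with $\alpha$ an affine function of $t$.

Define

$$F(z)=z+\sum_{i=1}^n\frac{\beta_i^2}{\delta_i-z}.$$

Let $\nu_i$ be the first component of a unit eigenvector for $\lambda_i$, and let $w_i=\nu_i^2$. A dot denotes differentiation with respect to $\alpha$. We set $\delta_0=-\infty$ and $\delta_{n+1}=+\infty$.

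**Lemma 2.1 (cf. [6, 11])** *The eigenvalue $\lambda_i(\alpha)$ is the solution of $F(z)=\alpha$ in $(\delta_{i-1},\delta_i)$. It is an increasing analytic bijection from $\mathbb R$ onto this interval, and $\dot\lambda_i=w_i=1/F'(\lambda_i)$. Moreover,*

$$G(z)\equiv\frac1{\alpha-F(z)}=\sum_{i=1}^{n+1}\frac{w_i}{\lambda_i-z}\qquad\text{and}\qquad\dot G=-G^2.\tag{1}$$

**Proof.** The function $F$ increases from $-\infty$ to $+\infty$ on each interval, with $F'>0$. Both expressions for $G$ equal $e_1^T(B_\alpha-zI)^{-1}e_1$, the first by a Schur complement and the second by the spectral theorem. Comparing poles and residues gives the result. □

In particular, $\dot\gamma_j=\nu_{j+1}^2-\nu_j^2$. A gap increases precisely when the upper of its two eigenvectors is the safer one to normalize.

Fix $j$ and $\tau>0$. An affine change of $B_\alpha$ and of $\alpha$ reduces the study of $\gamma_j=\tau$ to the case

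$$\delta_j=0,\qquad\tau=2.\tag{2}$$

Define

$$f(m)=\frac{F(m+1)-F(m-1)}2=1+\sum_{i=1}^n\frac{\beta_i^2}{(\delta_i-m)^2-1}.\tag{3}$$

**Lemma 2.2** *Assume (2). The map $\alpha\mapsto m=\lambda_j(\alpha)+1$ is a bijection from the solutions of $\gamma_j(\alpha)=2$ onto the zeros $m\in(-1,1)$ of $f$ for which $0$ is the only pole of $F$ in $[m-1,m+1]$. There are at most $2n$ such zeros.*

**Proof.** Both conditions say that $\delta_{j-1}<m-1<0<m+1<\delta_{j+1}$ and $F(m-1)=F(m+1)=\alpha$. Clearing denominators in (3) gives a monic polynomial of degree $2n$. □

At the midpoint $m$ of a gap, $\gamma_j/2$ is a double smallest singular value of $B_\alpha-mI$. By interlacing, it is also the smallest singular value of $[g,\ A-mI]$. This is the connection with [2, 4] mentioned above.

## 3 Characterization of the First Gap

In this section we write $\gamma=\gamma_1$ and $m=(\lambda_1+\lambda_2)/2$. We collect the contribution of the higher eigenvalues in

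$$h(z)=\sum_{i\ge3}\frac{w_i}{\lambda_i-z},\qquad h_1=h(\lambda_1),\qquad h_2=h(\lambda_2),\qquad\kappa=\frac{h_2-h_1}{\gamma},$$

and we define

$$p=\sqrt{w_1w_2},\qquad c=\frac{w_1+w_2}{2p},\qquad Y=\frac{\kappa}{\gamma p}.$$

The next lemma shows that the higher eigenvalues act on the first gap through a single monotone quantity.

**Lemma 3.1** *The function $Y$ is nondecreasing in $\alpha$, and*

$$\frac d{d\alpha}\left(\frac c\gamma\right)=-\frac Y4\,\frac d{d\alpha}\left(\gamma^2\right).\tag{4}$$

**Proof.** We expand both sides of $\dot G=-G^2$ in partial fractions. The coefficients of $1/(\lambda_1-z)$ and $1/(\lambda_2-z)$ give

$$\dot w_1=-2w_1\left(h_1+\frac{w_2}\gamma\right),\qquad\dot w_2=-2w_2\left(h_2-\frac{w_1}\gamma\right).\tag{5}$$

The terms with poles at the other eigenvalues give, for fixed $z$,

$$\dot h(z)=-h(z)^2+2\sum_{i=1}^2w_i\,\frac{h(z)-h_i}{z-\lambda_i}.$$

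Since $\dot\lambda_i=w_i$, the total derivatives of $h_1$ and $h_2$ are

$$\dot h_1=-h_1^2+2w_2\kappa+3w_1h'(\lambda_1),\qquad\dot h_2=-h_2^2+2w_1\kappa+3w_2h'(\lambda_2).$$

The function $h$ is convex on $[\lambda_1,\lambda_2]$, so $h'(\lambda_1)\le\kappa\le h'(\lambda_2)$. Subtracting, we obtain

$$\frac d{d\alpha}(\gamma\kappa)\ge-(h_1+h_2)\gamma\kappa+(w_2-w_1)\kappa.$$

As $\dot\gamma=w_2-w_1$, this says that $\dot\kappa\ge-(h_1+h_2)\kappa$. On the other hand, (5) gives $\frac d{d\alpha}(\gamma p)=-(h_1+h_2)\gamma p$. Therefore $\dot Y\ge0$.

Now let $\theta=\frac12\log(w_2/w_1)$, so that $c=\cosh\theta$ and $\dot\gamma=2p\sinh\theta$. By (5), $\dot\theta=2pc/\gamma-\gamma\kappa$. Hence

$$\dot c=\frac{c\dot\gamma}\gamma-\frac{\gamma\kappa\dot\gamma}{2p},$$

which is equivalent to (4). □

**Theorem 3.1** *Let $B_\alpha$ be unreduced. The set $I=\{\alpha:|\nu_2|\ge|\nu_1|\}$ is either empty or a closed interval that is bounded below. The gap $\gamma_1$ is strictly increasing on $I$ and strictly decreasing on each component of the complement of $I$. In particular, $\gamma_1$ has at most one local minimum and at most one local maximum.*

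**Proof.** We have $I=\{\dot\gamma\ge0\}$. As $\alpha\to-\infty$, $w_1\to1$ and $\gamma\to\infty$. Thus $I$ is bounded below, and the analytic function $\gamma$ is not constant. It remains to prove that $I$ is connected.

Suppose it is not. Then there are $\alpha_0<\alpha_1$ such that $\dot\gamma$ vanishes at both points and is negative between them. Let $a=\gamma(\alpha_1)$ and $b=\gamma(\alpha_0)$, so that $a<b$. On this interval we regard $c/\gamma$ as a function of $\gamma^2$. Its derivative is $-Y/4$, and by Lemma 3.1 this derivative is nondecreasing in $\gamma^2$. The function is therefore convex and lies below its chord. Since $c=1$ at both ends,

$$\frac c\gamma\le\frac{a^2+ab+b^2-\gamma^2}{ab(a+b)}.$$

It follows that

$$c-1\le\frac{(\gamma-a)(b-\gamma)(\gamma+a+b)}{ab(a+b)}\le\frac{2(\gamma-a)(b-\gamma)}{a^2}.$$

We also have $\dot m=pc$ and $|\dot\gamma|=2p\sqrt{c^2-1}$. Using $c/\sqrt{c^2-1}\ge1/\sqrt{2(c-1)}$ for $c>1$, we obtain

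$$m(\alpha_1)-m(\alpha_0)=\int_a^b\frac{c\,d\gamma}{2\sqrt{c^2-1}}\ge\frac a4\int_a^b\frac{d\gamma}{\sqrt{(\gamma-a)(b-\gamma)}}=\frac{\pi a}4>\frac a2.$$

Hence $\lambda_1(\alpha_1)=m(\alpha_1)-a/2>m(\alpha_0)$.

At $\alpha_0$ we have $w_1=w_2$, so $G(m)=h(m)\ge0$. The function $G$ increases on $(\lambda_1,\lambda_2)$ and vanishes at $\delta_1$, so $\delta_1\le m(\alpha_0)$. We conclude that $\lambda_1(\alpha_1)>\delta_1$, which contradicts Lemma 2.1. □

The smallest value of the gap has a direct meaning for the trust-region subproblem. Let $d(A,g)$ be the infimum of $\|[g-g',\ A-A']\|_2$ over all potential hard cases $(A',g')$. The following formula is a variant of the one in [4], and we include it to interpret Theorem 3.1.

**Lemma 3.2** $d(A,g)=\frac12\inf_\alpha\gamma_1(\alpha)$.

**Proof.** Let $z_1,z_2$ be unit eigenvectors of $B_\alpha$ for $\lambda_1,\lambda_2$. The matrix $B_\alpha+\frac\gamma2(z_1z_1^T-z_2z_2^T)$ has the double smallest eigenvalue $m$, so it has an eigenvector for $m$ of the form $(0,q^T)^T$. Its blocks $A',g'$ satisfy $A'q=mq$, $q^Tg'=0$ and $A'-mI\succeq0$. Thus $(A'-\varepsilon qq^T,g')$ is a potential hard case for every $\varepsilon>0$, and $d(A,g)\le\gamma/2$.

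Conversely, let $(A',g')$ be a potential hard case at distance $\varepsilon$. For some corner entry $\tilde\alpha$, its bordered matrix has a multiple smallest eigenvalue [11, §3]. By Krein's norm-preserving extension theorem (cf. [3]), there is a real $s$ such that

$$\left\|\begin{pmatrix}s&(g-g')^T\\ g-g'&A-A'\end{pmatrix}\right\|_2=\|[g-g',\ A-A']\|_2=\varepsilon.$$

Weyl's inequality then gives $\gamma_1(\tilde\alpha+s)\le2\varepsilon$. □

**Corollary 3.1** *Let $B_\alpha$ be unreduced, with $n\ge2$ and $|\beta_1|<|\beta_2|$. There is a unique $\alpha_c$ such that $|\nu_1|>|\nu_2|$ for $\alpha<\alpha_c$ and $|\nu_1|\le|\nu_2|$ for $\alpha\ge\alpha_c$. It is the only local minimizer of $\gamma_1$, and $\gamma_1(\alpha_c)=2d(A,g)$. If $\beta_1\to0$ with the other data fixed, then $\alpha_c$ tends to the critical parameter $\tilde\alpha_1$ of the limiting potential hard case.*

**Proof.** As $\alpha\to+\infty$, Lemma 2.1 gives $w_i\sim\beta_i^2/\alpha^2$ for $i=1,2$. Hence $I=[\alpha_c,\infty)$, and Theorem 3.1 and Lemma 3.2 apply. As $\beta_1\to0$, the gap converges uniformly to a function that vanishes only at $\tilde\alpha_1$. For fixed $\varepsilon>0$ we therefore eventually have $\gamma_1(\tilde\alpha_1)<\gamma_1(\tilde\alpha_1\pm\varepsilon)$. This forces $|\alpha_c-\tilde\alpha_1|<\varepsilon$. □

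## 4 The Moment Problem

The argument of Section 3 uses the convexity of $h$, which fails when there are eigenvalues on both sides of the gap. The higher gaps require a different approach.

### 4.1 Reformulation

A *rational Pick function* is a real rational function that maps the upper half-plane into itself. Equivalently, it is nonconstant and has the form $az+b+\sum_i r_i/(t_i-z)$, with $a\ge0$, $r_i>0$ and $b,t_i$ real. The function $F$ is an example.

A rational Pick function of degree $D$ covers the circle $\mathbb R\cup\{\infty\}$ exactly $D$ times and preserves orientation. Thus every point of the circle has $D$ preimages, and the preimages of two different points interlace.

**Definition 4.1** *Let $M\subset(-1,1)$ be finite and nonempty. A rational Pick function $\Phi$ is* admissible *for $M$ if, for every $m\in M$, the origin is the only pole of $\Phi$ in $[m-1,m+1]$ and $\Phi(m-1)=\Phi(m+1)$.*

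After multiplication by a positive constant and addition of a real constant, a rational Pick function with a pole at the origin takes the form

$$\Phi_\mu(z)=-\frac1z+\int\frac z{1-uz}\,d\mu(u).\tag{6}$$

Here $\mu$ is a positive measure whose atoms are the reciprocals of the other poles, with $1/\infty=0$. Define

$$K(u,m)=\frac1{[1-u(m-1)]\,[1-u(m+1)]},\qquad J_M=\left(\frac{-1}{1-\min M},\ \frac1{1+\max M}\right).$$

Both factors in the denominator are positive for $u\in J_M$ and $m\in M$. Note that $[-\frac12,\frac12]\subset J_M$.

We say that a finite positive measure $\mu$ *represents* $M$ if it has compact support in $J_M$ and

$$\int K(u,m)\,d\mu(u)=\frac1{1-m^2}\qquad\text{for all }m\in M.\tag{7}$$

**Lemma 4.1** *A rational function $\Phi_\mu$ is admissible for $M$ if and only if $\mu$ represents $M$.*

**Proof.** A point lies outside $[\min M-1,\max M+1]$ if and only if its reciprocal lies in $J_M$. By (6), $\frac12[\Phi_\mu(m+1)-\Phi_\mu(m-1)]$ is the difference between the two sides of (7). □

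One measure solves all of these moment problems at once. It comes from the function $-\cot(\pi z/2)$, which describes an infinite system whose gaps are all equal to $2$. We write $\epsilon_u$ for the unit mass at $u$.

**Lemma 4.2** *The measure $\rho=\sum_{r\in\mathbb Z\setminus\{0\}}(2r)^{-2}\,\epsilon_{1/(2r)}$ represents every $M$.*

**Proof.** The support of $\rho$ lies in $[-\frac12,\frac12]$. For $r\ne0$,

$$(2r)^{-2}K\!\left(\frac1{2r},m\right)=\frac12\left[\frac1{2r-m-1}-\frac1{2r-m+1}\right].$$

The sum of the right-hand side over all integers $r$ telescopes to zero, and the term with $r=0$ is $-1/(1-m^2)$. □

### 4.2 Total Positivity

An *alternating sign matrix* is a square matrix with entries $0,\pm1$ in which the nonzero entries of each row and column alternate in sign, beginning and ending with $1$. Permutation matrices are examples. We need the rational form of the Izergin–Korepin formula, which is [9, Theorem 8] at $q=1$ after rescaling.

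**Theorem 4.1 ([7, 9])** *For $1\le i,l\le d$, let $a_{il}=t_i-m_l+1$ and $b_{il}=t_i-m_l-1$ be nonzero. Then*

$$\det\left[\frac1{a_{il}b_{il}}\right]=\frac{\prod_{i<l}(t_i-t_l)(m_l-m_i)}{\prod_{i,l}a_{il}b_{il}}\ \sum_S4^{s(S)}\prod_{(i,l):\,S_{il}=0}\omega_{il}(S).$$

*The sum is over the alternating sign matrices $S$ of order $d$, and $s(S)$ is the number of entries equal to $-1$. Each $\omega_{il}(S)$ is either $a_{il}$ or $b_{il}$, according to a rule that depends only on $S$, $i$ and $l$.*

**Proof.** See [9]. □

Our poles lie on both sides of the origin, so $a_{il}$ and $b_{il}$ can be negative. The next lemma shows that these signs cancel in the variable $u$.

**Lemma 4.3** *If $m_1<\dots<m_d$ belong to $M$ and $u_1<\dots<u_d$ belong to $J_M$, then $\det[K(u_i,m_l)]>0$.*

**Proof.** Suppose first that no $u_i$ is zero, and set $t_i=1/u_i$. The numbers $\hat a_{il}=u_ia_{il}$ and $\hat b_{il}=u_ib_{il}$ are positive, and $K(u_i,m_l)=t_i^2/(a_{il}b_{il})$. Also, $t_i-t_l=(u_l-u_i)t_it_l$.

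If row $i$ of $S$ has $s_i$ entries equal to $-1$, then it has $d-1-2s_i$ zeros. When we express the term of $S$ through $\hat a$ and $\hat b$, the total exponent of $t_i$ is therefore

$$2+(d-1)-2d+(d-1-2s_i)=-2s_i.$$

With $\hat\omega_{il}=u_i\omega_{il}$, Theorem 4.1 becomes

$$\det[K(u_i,m_l)]=\frac{\prod_{i<l}(u_l-u_i)(m_l-m_i)}{\prod_{i,l}\hat a_{il}\hat b_{il}}\ \sum_S\ \prod_i(2u_i)^{2s_i}\prod_{S_{il}=0}\hat\omega_{il}(S).$$

By continuity, this identity also holds when some $u_i$ is zero. Every term is nonnegative, and the terms of the permutation matrices are positive. □

**Corollary 4.1** *Let $M$ have $d$ points. Let $\eta$ be a finite signed measure with compact support in $J_M$ such that $\int K(u,m)\,d\eta=0$ for all $m\in M$. Suppose that $J_M$ is a union of at most $d$ disjoint intervals, single points allowed, on each of which $\eta$ has one sign. Then $\eta=0$.*

**Proof.** Suppose $\eta\neq0$, and let $I_1<\dots<I_r$ be those intervals on which $\eta$ is not zero. The determinant of the $r\times r$ matrix $\left[\int_{I_i}K(u,m_l)\,d|\eta|\right]$ is an integral of the determinants in Lemma 4.3, so it is positive. However, a combination of its rows with coefficients $\pm1$ vanishes. □

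### 4.3 Gaussian Rules

A list of continuous functions $f_1,\dots,f_d$ on $[a,b]$ is a *positive Chebyshev system* if $\det[f_l(u_i)]>0$ whenever $u_1<\dots<u_d$. We use the Markov–Krein theorem in the following form.

**Theorem 4.2 ([8, Chapters II and III])** *Let $f_1,\dots,f_{2N}$ be a positive Chebyshev system on $[a,b]$, and let $\sigma$ be a finite positive measure on $[a,b]$ with infinite support. There is a positive measure $\sigma_N$ with exactly $N$ atoms, all in $(a,b)$, such that $\int f_l\,d\sigma_N=\int f_l\,d\sigma$ for $l\le2N$. If $f_1,\dots,f_{2N+1}$ is also a positive Chebyshev system, then $\int f_{2N+1}\,d\sigma_N<\int f_{2N+1}\,d\sigma$.*

**Proof.** See [8]. □

Let $M$ have $2N$ points. By Lemma 4.3, we can apply this theorem to $\rho$ and the functions $K(\cdot,m)$, $m\in M$, on $[-\frac12,\frac12]$. We obtain a measure $\rho_M$ that represents $M$, and we call its atoms

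$$-\tfrac12<u_1<\dots<u_N<\tfrac12$$

the *nodes* of $M$.

## 5 Oscillation Analysis

Our aim is to show that a measure representing $4j$ points must charge at least $j$ points of the negative axis. We compare the measure with a Gaussian rule, move the set $M$ to a symmetric position, and count the negative nodes there.

### 5.1 Technical Lemmas

**Lemma 5.1** *Let $M$ have $2N$ points, and let $\mu\ne\rho_M$ represent $M$. Then $\mu$ has positive mass in each of the $N+1$ open intervals into which the nodes divide $J_M$. In particular, $\rho_M$ is the only representing measure with at most $N$ atoms and no other mass.*

**Proof.** The measure $\mu-\rho_M$ has one sign on each node and on each of the open intervals, which makes $2N+1$ pieces. If one of the open intervals had no mass, we could join it to an adjacent node. Corollary 4.1 would then give $\mu=\rho_M$. □

**Lemma 5.2** *Let $-1<m_1<\dots<m_{2N+1}<1$. Let $u_i$ be the nodes of $M=\{m_1,\dots,m_{2N}\}$, and let $u_i^+$ be the nodes of $M^+=\{m_2,\dots,m_{2N+1}\}$. Then $u_i<u_i^+$ for every $i$.*

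**Proof.** Let $\eta=\rho_{M^+}-\rho_M$. By (7) and the last assertion of Theorem 4.2,

$$\int K(u,m_l)\,d\eta=0\quad(2\le l\le2N),\qquad\int K(u,m_{2N+1})\,d\eta>0.$$

Thus $\eta\ne0$, and Corollary 4.1 shows that $\eta$ has at least $2N$ atoms. The two sets of nodes are therefore disjoint, and $\eta$ has exactly $2N$ atoms.

We solve the displayed equations for the weights of $\eta$ by Cramer's rule. All the minors that occur are positive by Lemma 4.3. Hence the weights alternate in sign, and the last one is positive. This means that $u_1<u_1^+<u_2<\dots<u_N<u_N^+$. □

**Lemma 5.3** *Let $M\subset(0,1)$ have $4j$ points and be symmetric about a point $\xi$. Then exactly $j$ of the $2j$ nodes of $M$ are negative.*

**Proof.** Let $\Phi$ be the function (6) with $\mu=\rho_M$. It is admissible for $M$ and has degree $2j+1$. Its set of poles $P\subset\mathbb R\cup\{\infty\}$ consists of $0$ and the reciprocals of the nodes, which have modulus greater than $2$. Since $0<2\xi<2$, the value $\Phi(2\xi)$ is finite. Let $Q$ be the set of preimages of this value, and define

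$$\Psi(z)=\frac1{\Phi(2\xi-z)-\Phi(2\xi)}.$$

This is a Pick function of degree $2j+1$, and its set of poles is $2\xi-Q$.

We claim that $\Psi$ is admissible for $M$. Let $m\in M$. Then $m^*=2\xi-m$ also belongs to $M$, which gives $\Psi(m-1)=\Psi(m+1)$. On $[m^*-1,m^*+1]$, the function $\Phi$ increases from its initial value to $+\infty$, and then increases from $-\infty$ back to its initial value. A value taken at an interior point is therefore taken nowhere else in this interval. The point $2\xi$ is interior, because $|2\xi-m^*|=m<1$. Hence $0$ is the only pole of $\Psi$ in $[m-1,m+1]$, and the claim follows.

By Lemma 4.1, the measure associated with $\Psi$ in (6) represents $M$. It consists of $2j$ atoms, so it equals $\rho_M$ by Lemma 5.1. Thus $\Psi$ and $\Phi$ have the same poles, that is,

$$Q=2\xi-P.$$

The sets $P$ and $Q$ are the preimages of different points under $\Phi$, so they are disjoint and interlace. Being disjoint mirror images, they contain neither $\xi$ nor $\infty$. Consequently, exactly $2j+1$ points of $P\cup Q$ lie in $(\xi,\infty)$. Since $P$ has no point in $(0,2\xi]$, the first of these points is $2\xi$, which belongs to $Q$. The points alternate between $Q$ and $P$, so $j+1$ of them belong to $Q$.

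By reflection, $P$ has $j+1$ points in $(-\infty,\xi)$. One of them is $0$, and the other $j$ are negative. □

**Lemma 5.4** *If $\mu$ represents a set $M$ of $4j$ points, then the support of $\mu$ contains at least $j$ negative points.*

**Proof.** Choose a set $M'$ of $4j$ equally spaced points in $(0,1)$, all greater than $\max M$. We pass from $M$ to $M'$ in $4j$ steps. At each step we delete the smallest point of the current set and add the next point of $M'$. By Lemma 5.2, every node increases at each step. The set $M'$ has $j$ negative nodes by Lemma 5.3, so the nodes of $M$ satisfy $u_j<0$.

If $\mu=\rho_M$, this proves the result. Otherwise, Lemma 5.1 shows that $\mu$ has mass in each of the $j$ intervals to the left of $u_j$. □

### 5.2 The Upper Bound

**Theorem 5.1** *Let $B_\alpha$ be unreduced of order $n+1$. Let $1\le j\le n$, $k=\min\{j,n+1-j\}$ and $\tau>0$. Then*

*(i) the equation $\gamma_j(\alpha)=\tau$ has at most $\min\{4k-1,2n\}$ solutions;*

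*(ii) the set $\{\alpha:\gamma_j(\alpha)<\tau\}$ has at most $2k-1$ bounded components.*

**Proof.** Assume (2). The bound $2n$ is part of Lemma 2.2. Suppose that there are at least $4j$ solutions. By Lemma 2.2, $F$ is admissible for a set $M$ of $4j$ points. By Lemma 4.1, its measure in (6) represents $M$. The negative atoms of this measure are $1/\delta_1,\dots,1/\delta_{j-1}$, and there are only $j-1$ of them. This contradicts Lemma 5.4, so there are at most $4j-1$ solutions.

Replacing $B_\alpha$ by $-B_\alpha$ exchanges the gaps $j$ and $n+1-j$. This completes the proof of (i).

Suppose now that the set in (ii) has at least $2k$ bounded components, and select $2k$ of them. For $\tau'$ slightly less than $\tau$, each selected component contains two solutions of $\gamma_j=\tau'$. This gives $4k$ solutions, contrary to (i). □

**Remark:** Lemma 5.4 does not require $\mu$ to have finite support. The bound $4j-1$ therefore also holds when $F$ is a meromorphic Pick function with infinitely many poles $\delta_1<\delta_2<\cdots$, since such a function again has the form (6) after normalization. An example is the Weyl function of a regular Sturm–Liouville problem with the condition $y'(0)=\alpha y(0)$ at one end and a fixed self-adjoint condition at the other. For every integrable real potential, its $j$th gap takes each value at most $4j-1$ times as $\alpha$ varies.

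### 5.3 Sharpness

**Theorem 5.2** *For every $n$, every $1\le j\le n$ and every $\tau>0$, there is an unreduced $B_\alpha$ of order $n+1$ that attains both bounds in Theorem 5.1.*

**Proof.** By symmetry and scaling we may assume that $j=k$ and $\tau=2$. Then $n\ge2j-1$.

*Case 1: $n=2j-1$.*

Choose any set $M=\{m_1<\dots<m_{4j-2}\}\subset(-1,1)$ with $M=-M$. Since $K(-u,-m)=K(u,m)$, the uniqueness in Lemma 5.1 shows that $\rho_M$ is symmetric about the origin. It has $2j-1$ atoms, so one atom is at $0$ and $j-1$ atoms lie on each side.

Let $p_0$ be the mass at $0$. For $u\neq0$,

$$\frac z{1-uz}=\frac{u^{-2}}{u^{-1}-z}-\frac1u.$$

Hence $\Phi_{\rho_M}/p_0$ is, up to an additive constant, the function $F$ of an unreduced bordered matrix with $n=2j-1$. This matrix has $\delta_j=0$ and $|\delta_i|>2$ for $i\ne j$.

The function $f$ in (3) vanishes on $M$, and its numerator has degree $2n=4j-2$. The points of $M$ are therefore its only zeros, and they are simple. Moreover, $f$ is continuous on $(-1,1)$ and tends to $-\infty$ at both ends. We can thus choose points $x_0<\dots<x_{4j-2}$ in $(-1,1)$ at which $f$ has the signs $-,+,-,\dots,-$.

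Let $\alpha_i=F(x_i-1)$. These parameters increase with $i$, and $\lambda_j(\alpha_i)=x_i-1$. Since $F$ increases on $(\delta_j,\delta_{j+1})$, which contains $x_i+1$,

$$\operatorname{sign}\bigl(\gamma_j(\alpha_i)-2\bigr)=-\operatorname{sign}f(x_i).\tag{8}$$

This gives $4j-2=2n$ solutions of $\gamma_j=2$ and $2j-1$ bounded components of $\{\gamma_j<2\}$.

*Case 2: $n\ge2j$.*

Add $n-2j+1$ distinct poles in the interval $(x_{4j-2}+1,\,2)$ to the function $F$ of Case 1. If their weights are positive and small enough, the signs of $f(x_i)$ do not change. Equation (8) still holds, with $\alpha_i$ defined by the new $F$. Thus the $2j-1$ bounded components remain.

Now $\gamma_j(\alpha)\to\delta_{j+1}-\delta_j<2$ as $\alpha\to+\infty$, whereas $\gamma_j(\alpha_{4j-2})>2$. This produces one more solution, for a total of $4j-1$. □

## 6 Examples

### 6.1 Three Avoided Crossings in the Second Gap

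Theorem 3.1 does not extend to the second gap. Let

$$A=\frac{15}{\sqrt{56}}\,\operatorname{diag}(-1,0,1),\qquad g=\left(\frac{13}{\sqrt{50}},\ \frac95,\ \frac{13}{\sqrt{50}}\right)^T.$$

Direct expansion of (3) gives

$$f(m)\prod_{i=1}^3\left[(\delta_i-m)^2-1\right]=m^2\left(m^2-\frac{29}{56}\right)^2.$$

Since $15/\sqrt{56}>2$, the product on the left is negative on $(-1,1)$. Hence $f\le0$ on this interval, with equality at exactly three points. As in (8), we get $\gamma_2\ge2$ whenever $\lambda_2\in(-2,0)$. If $\lambda_2\le-2$, then $\gamma_2>2$ because $\lambda_3>0$. The second gap therefore has three global minimizers, which is the largest number that Theorem 5.1 permits.

### 6.2 Perturbations of Rank Two

Given $r\ge1$, define $e_1,\dots,e_{r+1}$ by

$$\frac{\prod_{l=1}^r(z+l)}{\prod_{i=1}^{r+1}(z-i)}=\sum_{i=1}^{r+1}\frac{e_i}{i-z},$$

and choose $b>\max_i|e_i|$. Form two bordered matrices $B_\alpha$ and $\tilde B_\alpha$ with $A=\operatorname{diag}(1,\dots,r+1)$, using $\beta_i^2=b$ and $\tilde\beta_i^2=b+e_i$. Their functions $F$ and $\tilde F$ agree on $(-\infty,1)$ exactly at $-1,\dots,-r$.

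The direct sum $B_\alpha\oplus\tilde B_\alpha$ depends on $\alpha$ through a projector of rank two. Its two smallest eigenvalues are $\lambda_1(\alpha)$ and $\tilde\lambda_1(\alpha)$, and they coincide for exactly $r$ values of $\alpha$. Its first gap therefore takes every sufficiently small positive value at least $2r$ times. Thus no bound independent of the dimension exists in rank two.

## 7 Conclusions

For an unreduced bordered matrix, the number of times that a gap can take a given value is controlled by the position of the gap in the spectrum. The exact maximum is $\min\{4j-1,\ 4(n+1-j)-1,\ 2n\}$. The first gap has at most one local minimum. When $|\beta_1|<|\beta_2|$, this minimum exists and equals twice the distance to a potential hard case. It occurs where the second eigenvector overtakes the first as the safer one to normalize. In this sense, the single critical parameter of [11] persists without any orthogonality assumption.

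Two questions remain open. For interior gaps, Theorem 5.1 counts dips below a common threshold, and we have not proved that the total number of local minima, at all heights, is at most $2j-1$. We have also treated only consecutive eigenvalues. The stopping test in [11, Theorem 3.2] involves $\lambda_i-\lambda_1$ for arbitrary $i$, and the reflection argument of Lemma 5.3 does not cover these differences when $i>2$.

## References

[1] A. Braida, S. Chakraborty, A. Chaudhuri, J. Cunningham, R. Menavlikar, L. Novo and J. Roland. Unstructured adiabatic quantum optimization: optimality with limitations, arXiv:2411.05736, 2024.

[2] J.V. Burke, A.S. Lewis and M.L. Overton. Pseudospectral components and the distance to uncontrollability, *SIAM J. Matrix Anal. Appl.*, 26(2):350–361, 2004.

[3] C. Davis, W.M. Kahan and H.F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds, *SIAM J. Numer. Anal.*, 19(3):445–469, 1982.

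[4] R. Eising. Between controllable and uncontrollable, *Systems Control Lett.*, 4:263–264, 1984.

[5] A. Eremenko, A. Gabrielov, M. Shapiro and A. Vainshtein. Rational functions and real Schubert calculus, *Proc. Amer. Math. Soc.*, 134(4):949–957, 2006.

[6] G.H. Golub. Some modified matrix eigenvalue problems, *SIAM Rev.*, 15(2):318–334, 1973.

[7] A.G. Izergin. Partition function of a six-vertex model in a finite volume, *Soviet Phys. Dokl.*, 32:878–879, 1987.

[8] S. Karlin and W.J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[9] G. Kuperberg. Another proof of the alternating sign matrix conjecture, *Internat. Math. Res. Notices*, 1996(3):139–150. Numbering as in arXiv:math/9712207.

[10] F. Rendl and H. Wolkowicz. A semidefinite framework for trust region subproblems with applications to large scale minimization, *Math. Programming*, 77(2):273–299, 1997.

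[11] M. Rojas, S.A. Santos and D.C. Sorensen. A new matrix-free algorithm for the large-scale trust-region subproblem. Technical Report 99–19, Department of Computational and Applied Mathematics, Rice University, Houston, 1999.

[12] T. Simon. Total positivity of a Cauchy kernel, *J. Approx. Theory*, 184:238–258, 2014.

[13] D.C. Sorensen. Minimization of a large-scale quadratic function subject to a spherical constraint, *SIAM J. Optim.*, 7(1):141–161, 1997.
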